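# Limits to the depth and breakdown point that Tukey's halfspace median can gain by projecting general data

Claude

*Autonomous unpublished manuscript*

## Summary

For general data in $\mathcal R^d$, Tukey's halfspace median is only guaranteed a depth and a breakdown point of order $1/d$. The centerflat conjecture of Bukh, Matoušek and Nivasch predicts that discarding $k$ well-chosen dimensions raises the guarantee to order $k/d$. We show that this order is wrong whenever $k\to\infty$ and $k=d^{o(1)}$, and we give a bound that extends to polynomially large $k$.

For all sufficiently small $\alpha$ and $\alpha^{-2}\le k\le d^{\alpha}$, there are data in general position on which every projection to $d-k$ dimensions has maximum depth and breakdown point $O(\sqrt\alpha\log^2(1/\alpha))\,k/d$. For the sample size used, this is optimal up to a factor $O(\log(1/\alpha))$. For $k\ge256$ and $d\ge\exp(Ck\log^2k)$, the same construction gives $O(\sqrt k\log^2k/d)$. Both upper bounds also hold for large samples from suitable absolutely continuous distributions.

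## 1. Introduction

Let $\mathcal X^n=\{X_1,\dots,X_n\}\subset\mathcal R^d$. Tukey (1975) measured the centrality of a point $x$ by its halfspace depth

$$D(x,\mathcal X^n)=\min_{u\ne0}\frac1n\#\{i:u^\top X_i\le u^\top x\}.$$

Write $\lambda^*(\mathcal X^n)$ for the maximum depth. The halfspace median (*HM*), denoted $T^*$, is the average of the points attaining it. Its finite sample addition breakdown point is

$$\varepsilon(T^*,\mathcal X^n)=\min_{1\le m\le n}\Big\{\frac m{n+m}:\ \sup_{\mathcal Y^m}\|T^*(\mathcal X^n\cup\mathcal Y^m)-T^*(\mathcal X^n)\|=\infty\Big\}.$$

All data satisfy $\lambda^*\ge1/(d+1)$ (Rado, 1946) and $\varepsilon\ge\lambda^*/(1+\lambda^*)$ (Donoho and Gasko, 1992). Liu, Luo and Zuo (2016) showed that $\varepsilon\to1/3$ when the underlying distribution is halfspace symmetric and smooth at its center. Without symmetry, $\varepsilon$ may be of order $1/d$.

Their argument, like that of Liu, Zuo and Wang (2016), turns on the maximum depth of the data projected along one direction. Projection never lowers the maximum depth. This raises the question of how much robustness *HM* can gain on general data if we are willing to give up $k$ dimensions.

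For $d\times(d-k)$ matrices $\mathbb A$ of full column rank, put

$$\lambda_k^*(\mathcal X^n)=\sup_{\mathbb A}\lambda^*(\mathbb A^\top\mathcal X^n),\qquad \varepsilon_k^*(\mathcal X^n)=\sup_{\mathbb A}\varepsilon(T^*,\mathbb A^\top\mathcal X^n).$$

Let $\Lambda(d,k)$ be the infimum of $\lambda_k^*$ over all data sets in $\mathcal R^d$. Since $\lambda_k^*$ is the depth of the deepest $k$-dimensional flat, the centerflat conjecture of Bukh, Matoušek and Nivasch (2010) reads

$$\Lambda(d,k)\ge\frac{k+1}{k+d+1}.\tag{1}$$

It holds for $k=0$ and $k=d-1$, and its authors proved it for $k=d-2$. Magazinov and Pór (2018) obtained $\Lambda(d,k)\ge(d-k+1)^{-1}+\frac13(d-k+1)^{-3}$ for $1\le k\le d-2$. A theorem of Klartag (2010) gives $\Lambda(d,k)\to1/2$ when $d-k$ is fixed and $d\to\infty$.

In the other direction, the vertices of a simplex give $\Lambda(d,k)\le(k+1)/(d+1)$. Bukh and Nivasch (2012) proved $\Lambda(d,1)\le2/(d+2)$ and sketched why (1) should be an equality for every $k$. These upper bounds are all of order $k/d$.

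We show that (1) fails in its order of magnitude, even for $k$ as large as a power of $d$. For $\alpha$ below an absolute constant,

$$\Lambda(d,k)\le C\sqrt\alpha\,\log^2(1/\alpha)\,\frac kd\qquad\text{whenever }\alpha^{-2}\le k\le d^\alpha .$$

The examples obey the same bound for $\varepsilon_k^*$. On them, no projection improves by more than a factor $O(\log(1/\alpha))$ on the trivial one, which maps $k+1$ observations to a single point. We do not determine the exact order of $\Lambda(d,k)$.

To bound the depth of a flat, we delete a few observations so that the convex hull of the rest misses it. We alternate between two kinds of deletion. The first removes much volume from the part of the flat that is still inside the hull. When this is no longer possible, the coordinates fall into few classes of comparable functions on that part. The second kind then exploits the randomness of the data to make these classes much cheaper to remove.

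Section 2 constructs the data. Section 3 provides the classification of coordinates. Section 4 proves the main theorem, and Section 5 contains concluding remarks. Logarithms are natural, $H$ denotes Shannon entropy, and $[n]=\{1,\dots,n\}$.

## 2. A data set built from random partitions

Fix integers $L\ge64$, $q\ge2$ and $d\ge q^{C_0L^2}$, where $C_0$ is a large absolute constant. Put

$$g=\lceil\log_2L\rceil+14,\qquad N=\lfloor d/g\rfloor,\qquad n=LN.$$

Then $n\ge Ld/(2g)>d$.

Take $g$ partitions $\mathcal B_1,\dots,\mathcal B_g$ of $[n]$, called *layers*. Each consists of $N$ *blocks* of size $L$, and the elements of each block are ordered. Let $\mathcal B$ be the disjoint union of the layers.

Set $a'=1$ for $a\ne1$, and $1'=2$. For $B\in\mathcal B_a$, let $B^\ell$ be the block of $\mathcal B_{a'}$ that contains the $\ell$-th element of $B$. Every block of $\mathcal B_{a'}$ occurs exactly $L$ times among the $B^\ell$.

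Index $gN$ of the coordinates of $\mathcal R^d$ by $\mathcal B$. Let $X_i$ have coordinate $N$ at each block containing $i$, and $0$ elsewhere. If $x=\sum_{i\notin S}w_iX_i$ is a convex combination, then $x_B=N\sum_{i\in B\setminus S}w_i$. Hence every $x\in\operatorname{conv}\{X_i:i\notin S\}$ satisfies

$$x_B\ge0,\qquad \sum_{B\in\mathcal B_a}x_B=N,\qquad x_B\le\sum_{i\in B\setminus S}\ \min_{B'\ni i}x_{B'}.\tag{2}$$

For a map $\phi$ on a layer, $H(\phi)$ is the entropy of its value at a uniformly random block. Part (a) of the next lemma is the usual lossless expansion of random graphs (Hoory, Linial and Wigderson, 2006). Part (b) is an entropy inequality of the kind proved for random regular graphs by Backhausz and Szegedy (2018).

**Lemma 1.** The layers can be chosen so that both of the following hold.

(a) Every $A\subset[n]$ with $|A|\le2^{-10}N$ meets at least $\frac45g|A|$ blocks.

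(b) For every $a$ and every $\phi:\mathcal B_{a'}\to[q^{2L}]$, the word $Y=(\phi(B^1),\dots,\phi(B^L))$ of a uniformly random $B\in\mathcal B_a$ satisfies $H(Y)\ge(L-1)H(\phi)-1$.

**Proof.** Obtain the layers from independent uniformly random bijections $[N]\times[L]\to[n]$.

(a) Fix $A$ with $|A|=t\le2^{-10}N$, and reveal the positions of its elements one at a time in each layer. An element falls into a block already met with conditional probability at most $t/N$. So more than $gt/5$ such repetitions occur with probability at most $2^{gt}(t/N)^{gt/5}$. There are at most $(eLN/t)^t$ sets of size $t$. Thus (a) fails with probability at most

$$\sum_{1\le t\le2^{-10}N}\big[eL\,2^g(t/N)^{g/5-1}\big]^t\le\sum_{t\ge1}(eL\,2^{10-g})^t<\frac14 .$$

(b) We use the standard bounds on types (Cover and Thomas, 2006, Section 11.1). Sequences of length $t$ over $m$ letters have at most $(t+1)^m$ empirical laws. The number of sequences with a given empirical law $\nu$ lies between $(t+1)^{-m}e^{tH(\nu)}$ and $e^{tH(\nu)}$.

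Let $m=q^{2L}$. Condition on layer $a'$, and fix a map $\phi$ with law $\mu$. The $N\times L$ array $(\phi(B^\ell))$ is uniform among the arrays whose entries have empirical law $\mu$. There are at least $(n+1)^{-m}e^{NLH(\mu)}$ such arrays.

At most $(N+1)^{m^L}e^{N((L-1)H(\mu)-1)}$ of them have rows whose empirical entropy is below $(L-1)H(\mu)-1$. Also, at most $e^{NH(\mu)}$ maps $\phi$ have law $\mu$. Summing over $\phi$, $\mu$ and $a$, we find that (b) fails with probability at most $g(n+1)^{3m^L}e^{-N}$. Since $m^L=q^{2L^2}$, this is below $1/2$ when $C_0$ is large. $\square$

From now on the layers satisfy Lemma 1. The next lemma is proved by the induction method of Talagrand (1995), and is a counterpart of his inequality on control by several points. Its factor $1/\log q$ is what allows $k$ to be polynomial in $d$.

**Lemma 2.** Let $\mu$ be a probability on a finite set $\Omega$, and let $A\subset\Omega^L$ have $\mu^{\otimes L}(A)>0$. Let $U_1,\dots,U_L$ be independent sets, each formed by $q$ independent draws from $\mu$. Then $f_A=\min_{y\in A}\#\{\ell:y_\ell\notin U_\ell\}$ satisfies

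$$Ef_A\le\frac{\log(1/\mu^{\otimes L}(A))}{\log q}.$$

**Proof.** We use induction on the word length $L$, the case of length $0$ being trivial. Let $A_z$ be the section of $A$ with last letter $z$. Put

$$\beta(z)=\mu^{\otimes(L-1)}(A_z),\qquad\beta^*=\max_z\beta(z),\qquad V(z)=\max\{\beta(z)/\beta^*,\,1/q\}.$$

Let $z_1,\dots,z_q$ be the draws forming $U_L$, and write $V_i=V(z_i)$. We may use one of the sections $A_{z_i}$ at no cost, or the largest section at the cost of one position. The induction hypothesis therefore gives

$$\log q\cdot E(f_A\mid z_1,\dots,z_q)\le\log(1/\beta^*)-\log\max_iV_i.$$

Since $v:=EV_1\ge\mu^{\otimes L}(A)/\beta^*$, it remains to show that $E\log(\max_iV_i/v)\ge0$.

Let $u=P(V_1>v)$ and $b=E(V_1-v)_+=E(v-V_1)_+$. If $v<V_i\le1$, then $\log(V_i/v)\ge V_i-v$. So the outcomes where exactly one $V_i$ exceeds $v$ contribute at least $qb(1-u)^{q-1}$.

If no $V_i$ exceeds $v$, then $\log(v/\max_iV_i)\le\log(v/V_1)\le q(v-V_1)$. These outcomes contribute at least $-qb(1-u)^{q-1}$. All other outcomes contribute nonnegatively. $\square$

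**Lemma 3.** Let $\psi$ be any map on $\mathcal B_a$, and let $\phi:\mathcal B_{a'}\to[q^{2L}]$ have law $\mu$. Draw $U_1,\dots,U_L$ as in Lemma 2. For $B\in\mathcal B_a$, put

$$f(B)=\min_{G\in\mathcal B_a,\ \psi(G)=\psi(B)}\#\{\ell:\phi(G^\ell)\notin U_\ell\}.$$

Then

$$E\,\frac1N\sum_{B\in\mathcal B_a}f(B)\le\frac{H(\psi)+H(\phi)+1}{\log q}.$$

**Proof.** Let $B$ be uniform on $\mathcal B_a$, with word $Y$. Let $A_c$ be the set of words of the blocks on which $\psi=c$. By the log-sum inequality,

$$\log\frac1{\mu^{\otimes L}(A_c)}\le\sum_yP(Y=y\mid\psi(B)=c)\log\frac{P(Y=y\mid\psi(B)=c)}{\mu^{\otimes L}(y)}.$$

Each block of $\mathcal B_{a'}$ occurs $L$ times among the $B^\ell$, so $E\log(1/\mu^{\otimes L}(Y))=LH(\phi)$. The average of the right side over $c$ is therefore

$$LH(\phi)-H(Y\mid\psi(B))\le LH(\phi)-H(Y)+H(\psi)\le H(\phi)+H(\psi)+1,$$

where the last step is Lemma 1(b). Now apply Lemma 2 to each $A_c$. $\square$

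## 3. Labelling the caps of a convex set

Volumes and centroids of compact convex sets are taken in their affine hulls, and a point has volume $1$.

We use Minkowski's inequality for the centroid (Bonnesen and Fenchel, 1934). If $P$ has dimension at most $k$ and centroid $c$, then every affine function $v\ge0$ on $P$ satisfies

$$\max_Pv\le(k+1)\,v(c).\tag{3}$$

The following lemma says that nonnegative affine functions with large caps fall into few classes of comparable functions. Its packing argument is modelled on the cap covering technique (Bárány and Larman, 1988).

**Lemma 4.** Let $P$ be a compact convex set of dimension at most $k$, where $k\ge4$, and let $\delta>0$. Let $v_1,v_2,\dots$ be finitely many affine functions with $\min_Pv_i=0$. Put

$$P_i=\{x\in P:v_i(x)\le\delta\},\qquad h_i=\log(\operatorname{vol}P/\operatorname{vol}P_i).$$

Then there are labels $\phi(i)$ and weights $w_c>0$ with $\sum_cw_c\le1$ such that:

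(a) $w_{\phi(i)}\ge e^{-1-h_i}$ for every $i$;

(b) if $\phi(i)=\phi(j)$, then $v_j+\delta\le k^5(v_i+\delta)$ on $P$.

**Proof.** Let $c_i$ be the centroid of $P_i$, and define the *core* $P_i^\circ=\frac k{k+1}P_i+\frac1{k+1}c_i\subset P_i$. Its volume is at least $e^{-1}\operatorname{vol}P_i$.

Suppose that $z\in P_i^\circ\cap P_j^\circ$. By (3) and the nonnegativity of $v_j$,

$$\delta\ge v_j(z)\ge\frac{v_j(c_i)}{k+1}\ge\frac{\max_{P_i}v_j}{(k+1)^2}.$$

Choose $o\in P$ with $v_i(o)=0$. For $x\in P$ and $t=\delta/(v_i(x)+\delta)$, the point $(1-t)o+tx$ lies in $P_i$. Hence $tv_j(x)\le(k+1)^2\delta$, and so

$$v_j+\delta\le\big((k+1)^2+1\big)(v_i+\delta)\quad\text{on }P.\tag{4}$$

The same holds with $i$ and $j$ interchanged.

Go through the indices in order of decreasing core volume. Select an index if its core misses all previously selected cores, and label it by itself. Otherwise, label it by a previously selected index whose core meets its own.

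For each selected index $c$, put $w_c=\operatorname{vol}P_c^\circ/\operatorname{vol}P$. The selected cores are disjoint, so $\sum_c w_c\le1$. The order of selection gives (a). Two applications of (4) give (b), because $((k+1)^2+1)^2\le k^5$. $\square$

## 4. The depth and breakdown point of *HM* after projection

The main step is to separate an arbitrary flat from almost all of the data of Section 2. We measure progress by volume, as in the cutting plane method of Levin (1965) and Newman (1965).

**Lemma 5.** Let $k\ge\max\{L,q\}$, and let $\mathbf V\subset\mathcal R^d$ be a flat of dimension at most $k$. There is a set $S\subset[n]$ with $\mathbf V\cap\operatorname{conv}\{X_i:i\notin S\}=\emptyset$ and

$$|S|\le C_1\Big(k\log L\,\frac{\log k}{\log q}+qL^2\Big),$$

where $C_1$ is an absolute constant.

**Proof.** Write $K(S)=\mathbf V\cap\operatorname{conv}\{X_i:i\notin S\}$. Set

$$J=\lceil\log_2L\rceil,\qquad\delta_j=\frac{k^{12(j-J)}}{2L},\qquad M=2^{12}qL(k+1),\qquad\eta=\frac{\delta_0}{2M},$$

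$$s_1=\frac{18k\log(1/\eta)}{\log q}+100qL^2,\qquad s=s_1+2^{20}(k+1).$$

Since $\log(1/\eta)=O(\log L\log k)$, the number $s$ obeys the stated bound. Suppose, for a contradiction, that

$$K(S)\ne\emptyset\quad\text{whenever }|S|\le s.\tag{5}$$

**(I) Setting.** Let $P_0=K(\emptyset)$. Call a block $B$ *ordinary* if $\max_{x\in P_0}x_B\le M$, and *special* otherwise. By (2) and (3), these maxima average at most $k+1$ on each layer. So the special blocks form at most a fraction $2^{-12}/(qL)$ of each layer.

We maintain a growing set $S$ and a shrinking compact convex set $P$. They start from $(\emptyset,P_0)$ and always satisfy

$$(1-\eta)K(S)+\eta P_0\subset P\subset P_0.\tag{6}$$

This implies $K(S)\subset P$. If $K(S)\ne\emptyset$, it also implies $\operatorname{vol}P\ge\eta^k\operatorname{vol}P_0$.

A *price list at level $\delta$* assigns to each ordinary block $B$ a set $R_B\subset[n]$ such that $r(B):=|R_B|\le L$ and

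$$x_B\le\delta/2\quad\text{for all }x\in K(S\cup R_B).$$

A price list remains valid when $S$ grows. Put $r(B)=0$ on special blocks. Let $\bar r_a$ be the average of $r$ on layer $a$, and define

$$\|r\|=\frac1g\sum_{a=1}^g\bar r_a+\bar r_1+\bar r_2 .$$

The choice $R_B=B$ is a price list $r_0$ at level $\delta_0$, with $\|r_0\|\le3L$.

We run stages $j=0,\dots,J-1$. Stage $j$ starts from a list $r=r_j$ at level $\delta=\delta_j$ and performs steps (II) and (III). It produces a list $r_{j+1}$ at level $\delta_{j+1}$, with

$$\|r_{j+1}\|\le\tfrac12\|r_j\|+72.\tag{7}$$

Its step (III) adds at most $3qL\|r_j\|$ indices to $S$.

By (7), $\|r_j\|\le3L2^{-j}+144$. Since $J\le L/8$, all the steps (III) together add at most $3qL(6L+144J)\le100qL^2$ indices.

**(II) Cuts.** For an ordinary block $B$, let

$$P_B=\{x\in P:x_B\le\delta\},\qquad h_B=\log(\operatorname{vol}P/\operatorname{vol}P_B).$$

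As long as some ordinary $B$ has $h_B>\frac1{18}(r(B)+1)\log q$, replace $(S,P)$ by $(S\cup R_B,P_B)$. This preserves (6), because $\delta/2+\eta M\le\delta$.

We check that $|S|\le s_1$ after every cut. Over all stages so far, the cuts have added at most

$$\frac{18}{\log q}\log\frac{\operatorname{vol}P_0}{\operatorname{vol}P}$$

indices. By induction, the previous cuts and steps (III) left $|S|\le s_1$, so just after the present cut $|S|\le s_1+L\le s$. Then (5) and (6) give $\operatorname{vol}P\ge\eta^k\operatorname{vol}P_0$. The cuts therefore account for at most $18k\log(1/\eta)/\log q$ indices, which proves the claim.

Each cut lowers $\log\operatorname{vol}P$ by at least $(\log q)/18$, so the cutting stops. At that point every ordinary block satisfies

$$h_B\le\tfrac1{18}(r(B)+1)\log q\le L\log q.\tag{8}$$

**(III) A cheaper price list.** Every coordinate $x_B$ has minimum $0$ on $P$, since it vanishes on the nonempty set $K(S\cup B)\subset P$. Apply Lemma 4 to the ordinary coordinates of each layer $a$, and give the special blocks one further label $*$. Call the resulting labelling $\phi_a$.

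By (8) and Lemma 4(a), $\phi_a$ uses at most $eq^L+1\le q^{2L}$ labels. Compare its law with the weights $w_c/2$, together with weight $1/2$ for $*$. Gibbs' inequality and (8) give

$$H(\phi_a)\le\tfrac1{18}(\bar r_a+1)\log q+1+\log2\le\big(\tfrac1{18}\bar r_a+3\big)\log q.\tag{9}$$

For $b=1,2$, draw sets $U_1^b,\dots,U_L^b$ from the law of $\phi_b$, as in Lemma 2. For each drawn label other than $*$, take a block $B$ of least price with that label, and add $R_B$ to $S$. The expected number of added indices is at most

$$qL(\bar r_1+\bar r_2)\le qL\|r\|.$$

For the enlarged $S$, Lemma 4(b) shows that every block $B$ of layer $1$ or $2$ whose label was drawn and differs from $*$ satisfies

$$x_B\le\tfrac32k^5\delta\quad\text{on }K(S).\tag{10}$$

Now let $B\in\mathcal B_a$ be ordinary. Among the blocks $G\in\mathcal B_a$ with the same label as $B$, choose one that minimizes the number of positions $\ell$ with

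$$\phi_{a'}(G^\ell)\notin U_\ell^{a'}\setminus\{*\}.$$

Let $R_B'$ consist of the elements of $G$ in these positions.

Every other element of $G$ lies in a block $G^\ell$ satisfying (10). So (2) gives $x_G\le\frac32Lk^5\delta$ on $K(S\cup R_B')$. On the same set, Lemma 4(b) then gives

$$x_B\le k^5\big(\tfrac32Lk^5+1\big)\delta\le2Lk^{10}\delta\le\delta_{j+1}/2.$$

Hence the sets $R'_B$ form a price list $r'$ at level $\delta_{j+1}$.

For each $b$, the expected number of positions $\ell$ with $*\in U_\ell^b$ is at most $2^{-12}$. By Lemma 3 and (9),

$$E\,\bar r'_a\le\frac{H(\phi_a)+H(\phi_{a'})+1}{\log q}+2^{-12}\le\frac{\bar r_a+\bar r_{a'}}{18}+8.$$

Consequently $E\|r'\|\le\|r\|/6+24$. By Markov's inequality, some outcome has $\|r'\|\le\|r\|/2+72$ and adds at most $3qL\|r\|$ indices. Fix such an outcome and put $r_{j+1}=r'$. This completes the stage.

**(IV) Contradiction.** After the last stage, $|S|\le s_1$ and $\|r_J\|\le147$. Call a block *cheap* if it is ordinary and $r_J(B)\le2^{20}$. At most $2^{-11}gN$ blocks are not cheap.

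Consider the convex sets $K(S\cup T)\subset\mathbf V$ with $|T|\le2^{20}$. By (5), any $k+1$ of them have a common point. By Helly's theorem, all of them have a common point $x$.

For this point, $x_B\le\delta_J/2=1/(4L)$ on every cheap block. Put

$$u_i=\min_{B\ni i}x_B,\qquad A_t=\{i:u_i>t\},\qquad W_t=\{B:x_B>t\}.$$

Given any block $B$, apply (2) to $S\cup T$, where $T$ consists of one element of $B$ maximizing $u_i$. This gives

$$x_B\le\sum_{i\in B}u_i-\max_{i\in B}u_i=\int_0^\infty(|B\cap A_t|-1)_+\,dt.\tag{11}$$

Let $t\ge1/(4L)$. Then $|W_t|\le2^{-11}gN$, and every block meeting $A_t$ belongs to $W_t$. By Lemma 1(a), a set of $\lfloor2^{-10}N\rfloor$ indices meets more than $2^{-11}gN$ blocks. Hence $|A_t|\le2^{-10}N$.

If $A_t$ meets $w$ blocks, a second use of Lemma 1(a) gives

$$\sum_B(|B\cap A_t|-1)_+=g|A_t|-w\le\frac w4\le\frac{|W_t|}4 .$$

For $t<1/(4L)$, the left side is at most $gNL$. Summing (11) over all blocks and using $\int_0^\infty|W_t|\,dt=\sum_Bx_B=gN$, we obtain

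$$gN=\sum_Bx_B\le\frac{gNL}{4L}+\frac14\int_0^\infty|W_t|\,dt=\frac{gN}2 .$$

This is impossible, so (5) is false. $\square$

To pass from depth to breakdown we use coincident contamination, as Liu, Luo and Zuo (2016) do in their Lemma 4. Because Lemma 5 controls every line, the argument is short and the contaminating point can be arbitrary.

**Lemma 6.** Let $\mathcal Z^n$ be a data set and let $s<n$ be an integer. Suppose that every line misses the convex hull of some $n-s$ of the observations. Then adding $s+1$ copies of any point $y$ makes *HM* equal to $y$. In particular, $\varepsilon(T^*,\mathcal Z^n)\le(s+1)/n$.

**Proof.** Let $x\ne y$. Strictly separate the line through $x$ and $y$ from the hull of $n-s$ observations. This gives a vector $u\perp y-x$ with $u^\top Z_i>u^\top x$ for those observations.

For small $t>0$, the vector $\tilde u=u+t(y-x)$ has the same property, and also $\tilde u^\top y>\tilde u^\top x$. So the halfspace $\{z:\tilde u^\top z\le\tilde u^\top x\}$ contains at most $s$ points of the contaminated sample. Every halfspace containing $y$ contains at least $s+1$. Thus $y$ is the unique deepest point. $\square$

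We can now prove the main result.

**Theorem 1.** There is an absolute constant $C\ge1$ with the following property. Let $L\ge64$ and $q\ge2$ be integers, and let $d\ge q^{CL^2}$. Then there exist an absolutely continuous distribution $F$ on $\mathcal R^d$ and a data set $\mathcal X^n\subset\mathcal R^d$ in general position, with

$$\max\Big\{d+1,\ \frac{Ld}{C\log L}\Big\}\le n\le Ld,$$

such that (i)–(iii) below hold for every $k$ satisfying $\max\{L,q\}\le k<d$ and

$$s_k:=\Big\lceil C\Big(k\log L\,\frac{\log k}{\log q}+qL^2\Big)\Big\rceil<n.$$

(i) $\dfrac{k+1}n\le\lambda_k^*(\mathcal X^n)\le\dfrac{s_k}n$.

(ii) $\dfrac{k+1}{n+k+1}\le\varepsilon_k^*(\mathcal X^n)\le\dfrac{s_k+1}n$.

(iii) Every projection of $F$ to $d-k$ dimensions has maximum depth at most $s_k/n$. For an i.i.d. sample $\mathcal Z^m$ from $F$, almost surely,

$$\limsup_{m\to\infty}\lambda_k^*(\mathcal Z^m)\le\frac{s_k}n,\qquad\limsup_{m\to\infty}\varepsilon_k^*(\mathcal Z^m)\le\frac{s_k}n.$$

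The lower bounds in (i) and (ii) hold for every data set of size $n$.

**Proof.** Start with the points of Section 2. By Lemma 5, applied with $k+1$ in place of $k$, every flat of dimension at most $k+1$ misses the hull of some $n-s_k$ of them, provided $C$ is large enough.

This property is stable under perturbation. The flats of a given dimension that meet a fixed large ball form a compact family. The distance from a flat to each of the finitely many hulls is continuous on that family, and flats missing the ball are far from all the data. Hence there is $\rho>0$ such that, for each admissible $k$, every flat of dimension at most $k+1$ misses the hull of some $n-s_k$ of the balls of radius $\rho$ centered at the $X_i$.

Choose one point from each ball, in general position, to form $\mathcal X^n$. Let $F$ be the equal mixture of the uniform distributions on the balls.

Under $\mathbb A^\top$, the preimage of a point is a $k$-flat and the preimage of a line is a $(k+1)$-flat. So every point and every line of $\mathcal R^{d-k}$ misses the hull of the images of some $n-s_k$ balls. Strict separation gives the upper bound in (i) and the first statement of (iii). Lemma 6 gives the upper bound in (ii).

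By the strong law of large numbers, every union of $s_k$ balls contains at most $m(s_k/n+o(1))$ points of $\mathcal Z^m$. The same two arguments then give the rest of (iii).

For the lower bounds, project along a $k$-flat that contains $k+1$ observations. Its image is a point of depth at least $(k+1)/n$, and the inequality $\varepsilon\ge\lambda^*/(1+\lambda^*)$ completes the proof. $\square$

**Corollary 1.** There are absolute constants $C',\alpha_0>0$ such that the following hold.

(a) If $0<\alpha\le\alpha_0$ and $\alpha^{-2}\le k\le d^\alpha$, then some data set in general position has

$$\max\{\lambda_k^*,\varepsilon_k^*\}\le C'\log(1/\alpha)\,\frac kn\le C'^2\sqrt\alpha\,\log^2(1/\alpha)\,\frac kd .$$

(b) If $k\to\infty$ and $\log k=o(\log d)$, then $\Lambda(d,k)=o(k/d)$.

(c) If $k\ge256$ and $d\ge\exp(C'k\log^2k)$, then some data set in general position has

$$\max\{\lambda_k^*,\varepsilon_k^*\}\le C'\,\frac{\sqrt k\,\log^2k}{d}.$$

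The bounds in (a) and (c) that are stated in terms of $d$ also hold in the sense of Theorem 1(iii).

**Proof.** For (a), take $L=\lfloor(C\alpha)^{-1/2}\rfloor$ and $q=\lceil\sqrt k\rceil$. For $\alpha_0$ small, $L\ge64$ and $\max\{L,q\}\le k$. Moreover,

$$q^{CL^2}\le k^{1/\alpha}\le d,\qquad qL^2\le2k,\qquad\frac{\log k}{\log q}\le2.$$

Thus $s_k=O(k\log L)$, which is less than $n$, and Theorem 1 applies. Part (b) follows from (a) by letting $\alpha$ be arbitrarily small.

For (c), take $q=2$ and $L=\lceil\sqrt k\log k\rceil$. Then $64\le L\le k$, $s_k=O(k\log^2k)$, and $n$ is at least a constant multiple of $d\sqrt k$. $\square$

**Remark 1.** Corollary 1(b) shows that (1) stays false when its right side is multiplied by any positive constant. By Theorem 1(iii), this is not an effect of ties or of small samples. It occurs for distributions that are absolutely continuous, and hence smooth at every point in the sense of Liu, Luo and Zuo (2016).

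## 5. Concluding remarks

Under halfspace symmetry and smoothness at the center, *HM* has limiting breakdown point $1/3$ in every dimension. For general data, one might hope to gain about $1/d$ in breakdown point for each dimension discarded. Theorem 1 shows that this rate cannot be guaranteed, up to any constant factor, once $k\to\infty$ with $k=d^{o(1)}$. This is so even when the projection is chosen with full knowledge of the uncontaminated data.

For the sample sizes in Corollary 1(a), the upper and lower bounds agree up to a factor $O(\log(1/\alpha))$, uniformly in $k$ and $d$. When the sample size is unrestricted, we have no matching lower bound. The theorem also gives no new information for $k=1$, or for $k=d^\alpha$ with $\alpha$ not small. It would be interesting to know whether $\Lambda(d,k)=o(k/d)$ holds whenever $k\to\infty$ and $k/d\to0$.
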